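# An inertial variance reduction method for bilevel optimization that is near-optimal in sample size, conditioning and accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

In bilevel empirical risk minimization, the outer and inner functions are averages over $N$ samples in total, and the goal is a point where the value function $h$ satisfies $\mathbb E\|\nabla h\|^2\le\epsilon$. Dagréou, Ablin, Vaiter and Moreau showed that their algorithm SABA needs $O(N^{2/3}\epsilon^{-1})$ samples. Under their regularity assumptions, the best bounds known today are $O(N^{1/2}\kappa^4\epsilon^{-1})$ and $\tilde O(N\kappa^{13/4}\epsilon^{-7/8})$, where $\kappa$ is the condition number. We give an algorithm that uses the same oracle and has sample complexity
$$\tilde O\big(N+\min\{N^{1/2}\kappa^{7/2}\epsilon^{-1},\;N^{3/4}\kappa^{11/4}\epsilon^{-7/8}\}\big).$$
The samples may be non-convex and need only be smooth in mean square. For this class and small $\epsilon$, we prove a lower bound for zero-respecting algorithms that matches both terms of the minimum up to logarithms. The same arguments determine the complexity when the higher-order regularity is dropped.

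## 1 Introduction

Hyperparameter selection, data cleaning and many other learning tasks take the form
$$\min_{x\in\mathbb R^d}h(x)=F(z^*(x),x),\qquad z^*(x)=\arg\min_{z\in\mathbb R^p}G(z,x),\tag{1}$$
where the *outer function* $F=\frac1m\sum_{j=1}^mF_j$ and the *inner function* $G=\frac1n\sum_{i=1}^nG_i$ are empirical means. When $G$ is strongly convex in $z$, the *value function* $h$ has gradient
$$\nabla h(x)=\nabla_2F+\nabla^2_{21}G\,v^*(x),\qquad v^*(x)=-[\nabla^2_{11}G]^{-1}\nabla_1F,\tag{2}$$
with all derivatives taken at $(z^*(x),x)$.

Dagréou et al. [1] proposed to update $z$, $v$ and $x$ along directions that are averages over the samples, so that variance reduction applies to all three. Their main theorem gives SABA the sample complexity $O(N^{2/3}\epsilon^{-1})$, where $N=n+m$. It assumes that $\nabla^2F$ and $\nabla^3G$ are Lipschitz, and it requires strong convexity only of the mean $G$. We ask for the best rate in this setting, as a function of $N$, $\epsilon$ and the condition number $\kappa$.

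**Contributions.** Section 2 introduces a **framework with two ways of updating the hypergradient**: cheap short moves and expensive arbitrary jumps. It yields a descent method, NOBA, and an inertial method, INBA. Section 3 proves that, for an initial gap $\Delta$, INBA has **sample complexity**
$$\tilde O\big(N+\Delta\min\{N^{1/2}\kappa^{7/2}\epsilon^{-1},\;N^{3/4}\kappa^{11/4}\epsilon^{-7/8}\}\big).$$
The two terms improve the best earlier bounds by factors $\kappa^{1/2}$ and $N^{1/4}\kappa^{1/2}$. We then prove a **matching lower bound** for zero-respecting algorithms, when $m\le n$ and $\epsilon$ is small. Appendix C shows that **without the higher-order regularity** the optimal rate is $\Delta\min\{N^{1/2}\kappa^4,N^{3/4}\kappa^{7/2}\}\epsilon^{-1}$, in the same sense.

**Related work.** The factor $N^{2/3}$ of SABA was lowered to $N^{1/2}$ by SRBA [2] and SPABA [3]. Ying et al. [4] obtained $O(N+N^{1/2}\kappa^4\epsilon^{-1})$ by measuring inner errors through function values, as we also do. Zhou and Niu [5] reach $\tilde O(N+N^{1/2}\kappa^{7/2}\epsilon^{-1})$ with gradients only, but need every $G_i$ to be strongly convex.

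Full-batch methods can exploit higher-order regularity, and then need $\tilde O(\kappa^{13/4}\epsilon^{-7/8})$ passes over the data [6, 7]. The corresponding lower bound of Chen et al. [7] is $\Omega(\kappa^{9/4}\epsilon^{-7/8})$. Without higher-order regularity, Zhang et al. [8] proved that $\kappa^{7/2}\epsilon^{-1}$ is optimal for exact gradients, up to logarithms. They realize a hierarchy of hard functions as the response of one scalar inner variable. Our lower bound shares this principle. It uses a different hierarchy, which loses no logarithm and also controls fourth derivatives.

Two related finite-sum problems are settled under mean-square smoothness. For minimax problems, Q. Zhou [9] showed that the optimal factor is $\min\{N^{1/2}\kappa,N^{3/4}\kappa^{1/2}\}$. For single-level problems with Lipschitz Hessian, the rate $N^{3/4}\epsilon^{-7/8}$ of Agarwal et al. [11] is optimal at high accuracy [10]. Neither upper bound applies to (1), since $h$ is neither a finite sum nor the maximum of one.

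Several of our tools are borrowed. The recursive estimator and normalized steps come from SARAH and SPIDER [12, 13]. Placing momentum around a variance-reduced solver is the idea of Katyusha X and Catalyst [14, 15]. Restarts, averaging and the trapezoid inequality follow [16, 17], and turning slow convergence into negative curvature follows [18]. The lower bound uses the gates and radial penalties of [19], quadratic paths in the spirit of [20, 7], and the random assignment of path edges to samples from [9, 10].

**Notation.** We write $u=(z,x)$, $u^*(x)=(z^*(x),x)$ and $H(u)=\nabla^2_{11}G(u)$. The matrix $\nabla\nabla_1G$ stacks $\nabla^2_{11}G$ and $\nabla^2_{21}G$. Norms are Euclidean or operator norms, and $c,C$ denote positive universal constants. We set
$$\tau=\sqrt\epsilon,\qquad W=\max\{N,N^{3/4}\kappa^{1/2}\},\qquad\theta=\min\{1,\kappa N^{-1/2}\},$$
so that
$$\theta W=\min\{N^{1/2}\kappa,N^{3/4}\kappa^{1/2}\},\qquad\sqrt\theta\,W=N^{3/4}\kappa^{1/2}.\tag{3}$$
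The symbol $\tilde O$ hides powers of logarithms of the problem parameters and of $2+\|\nabla_1G(0,0)\|$. It hides no dependence on the dimensions.

## 2 Proposed framework

We use the directions of [1]:
$$D_z=\nabla_1G(u),\qquad D_v=H(u)v+\nabla_1F(u),\qquad D_x=\nabla^2_{21}G(u)v+\nabla_2F(u).$$
Let $D^{ij}$ denote any of them with $(G_i,F_j)$ in place of $(G,F)$. Along a sequence of triples $y^t=(z^t,v^t,x^t)$, we estimate each direction by
$$\hat D^{t+1}=\hat D^t+\frac1{|\mathcal S_t|}\sum_{(i,j)\in\mathcal S_t}\big(D^{ij}(y^{t+1})-D^{ij}(y^t)\big).\tag{4}$$
The batch $\mathcal S_t$ consists of $\tilde O(\sqrt N)$ independent uniform pairs. The directions are recomputed exactly every $\lceil\sqrt N\rceil$ steps, so a step costs $\tilde O(\sqrt N)$ samples on average.

All three variables are updated by one routine. It is given an $L_f$-smooth function $f$, a tolerance $\delta$, and estimates $\hat g$ of $\nabla f$.

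> **Descend.** While $\|\hat g\|>3\delta$, take the step $-\frac{\delta}{L_f}\frac{\hat g}{\|\hat g\|}$.

**Proposition 2.1.** *If all estimates have error at most $\delta$, each step of Descend lowers $f$ by at least $\delta^2/L_f$, and $\|\nabla f\|\le4\delta$ on exit.*

Indeed, smoothness gives a decrease of at least $(\delta/L_f)(3\delta-\delta)-\delta^2/(2L_f)$.

Put $P=\sqrt\kappa$ under the higher-order regularity of Assumption 3.3 below, and $P=\kappa$ without it. Let $L=120\kappa^2P$. For a tolerance $\delta\le\kappa$ on $\nabla h$, put $\rho=\delta/L$ and $\rho'=\kappa P\rho$. The framework maintains
$$\|D_z\|\le4\rho,\qquad\|D_v\|\le4\rho',\tag{5}$$
and reports $\hat D_x$ as its estimate of $\nabla h(x)$. It offers two operations.

- A **jump** sets $x$ and $\delta$ to arbitrary values. It establishes (5) with the accelerated solver of Appendix B.2, and recomputes the directions exactly.
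- A **move** changes $x$ by at most $\rho$. It runs Descend on $G(\cdot,x)$ with tolerance $\rho$, and then on $v\mapsto\frac12\langle v,H(u)v\rangle+\langle\nabla_1F(u),v\rangle$ with tolerance $\rho'$. Both runs use $L_f=1$ and the estimator (4). If $\kappa>\sqrt N$, a move is carried out as a jump instead.

A run of Descend in the variable $x$ uses $L_f=L$. It begins with one jump, and each of its steps is a move.

### 2.1 First example: the NOBA algorithm

NOBA (NOrmalized Bilevel Algorithm) runs Descend on $h$ from $x=0$ with tolerance $\tau/4$.

### 2.2 Acceleration with the INBA algorithm

A jump costs about as much as $1/\theta$ moves. That many moves suffice, up to logarithms, for a proximal step with parameter of order $\theta L$. INBA (INertial Bilevel Algorithm) adds inertia to such proximal steps. Its parameters are
$$M=120\kappa^4,\qquad\lambda=\frac{\theta L}2,\qquad K=\Big\lfloor\Big(\frac{\lambda^2}{200M\tau}\Big)^{1/4}\Big\rfloor,\qquad r=\frac{K\tau}{2\lambda}.$$

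> **INBA.** If $K=0$, run NOBA. Otherwise start at $0$ and repeat the following epoch.
>
> 1. Run Descend on $h$ with tolerance $\lambda r/4$. Call the result $x_0$, and set $d_0=0$.
> 2. For $k=0,\dots,K-1$:
>    - (a) Let $\Phi_k(x)=h(x)+\frac\lambda2\|x-x_k-d_k\|^2$. Starting at $x_k$, make consecutive runs of Descend on $\Phi_k$ with tolerances $\lambda r/2,\lambda r/4,\dots$, ending with the first tolerance that is at most $\tau/400$. Call the result $x_{k+1}$, and set $d_{k+1}=x_{k+1}-x_k$.
>    - (b) If one of these runs makes $\lceil65L/\lambda\rceil$ steps, interrupt it. Let $e$ be the unit vector from its first point to its last, and end the epoch at $x_k+32re$.
>    - (c) If $\|d_{k+1}\|>r$, end the epoch at $x_{k+1}$.
> 3. If the loop is completed, stop and return $\bar x=\frac1K\sum_{k=1}^Kx_k$.

The functions $\Phi_k$ need not be convex. Step (b) handles the case where this slows the solver down.

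## 3 Theoretical analysis

This section states the rates. All proofs are in Appendix B.

### 3.1 Background and assumptions

A family $(\phi_i)_{i\le n}$ is *1-Lipschitz in mean square* if $\frac1n\sum_i\|\phi_i(u)-\phi_i(u')\|^2\le\|u-u'\|^2$ for all $u,u'$.

**Assumption 3.1.** For every $x$, the function $G(\cdot,x)$ is $\kappa^{-1}$-strongly convex and $\|\nabla_1F(u^*(x))\|\le1$. Moreover $h(0)-\inf h\le\Delta$.

**Assumption 3.2.** The families $(\nabla F_j)$, $(\nabla G_i)$ and $(\nabla\nabla_1G_i)$ are 1-Lipschitz in mean square.

**Assumption 3.3.** The derivatives $\nabla^2F$ and $\nabla^3G$ exist and are 1-Lipschitz.

The constants equal to 1 are a normalization, as in [4]. One divides $F$ and $G$ by the largest regularity constant, and $\kappa$ is the ratio of that constant to the strong convexity modulus. After this division, the hypotheses of the SABA theorem (with $h$ bounded below) imply ours. That theorem also assumes a uniform bound on the second moment of the stochastic outer direction, which we do not need.

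An *oracle call* at $(i,j,z,v,x)$ returns the values and gradients of $F_j$ and $G_i$ at $u$, and the product $\nabla\nabla_1G_i(u)v$. A random point $\hat x$ is *$\epsilon$-stationary* if $\mathbb E\|\nabla h(\hat x)\|^2\le\epsilon$.

The usual Lipschitz constants for $\nabla h$ and $\nabla^2h$ are of order $\kappa^3$ and $\kappa^5$. Under Assumption 3.3 both can be improved, because a smooth positive definite Hessian varies slowly in the directions where it is small.

**Lemma 3.4.** *Under Assumptions 3.1 and 3.2:*

1. *$H(u')\preceq e^{2P\|u-u'\|}H(u)$ for all $u,u'$.*
2. *$h$ is $10\kappa^2P$-smooth.*
3. *If Assumption 3.3 also holds, $\nabla^2h$ is $M$-Lipschitz, with $M=120\kappa^4$.*

### 3.2 Fundamental tracking and descent lemmas

The first lemma contains all the probabilistic analysis of the algorithms.

**Lemma 3.5.** *Let Assumptions 3.1 and 3.2 hold, and let $\nu\in(0,1)$. Consider at most $T$ adaptively chosen operations, starting with a jump, with $\|x\|\le T$ and $1/T\le\delta\le\kappa$ throughout. With probability at least $1-\nu$, every reported estimate is within $\delta$ of $\nabla h(x)$, each jump costs $\tilde O(W)$ calls, and each move costs $\tilde O(\theta W)$ calls on average. The logarithms here include $\log(T/\nu)$.*

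The second lemma is deterministic.

**Lemma 3.6.** *Let Assumptions 3.1 to 3.3 hold, let $K\ge1$, and suppose that all estimates of $\nabla h$ meet their tolerance. An epoch of INBA either ends at a point $x^+$ with $h(x^+)\le h(x_0)-\lambda r^2/8$, or returns $\bar x$ with $\|\nabla h(\bar x)\|\le\tau$.*

### 3.3 Analysis of NOBA

**Theorem 1 (Convergence of NOBA).** *Let Assumptions 3.1 and 3.2 hold, and let $\sqrt\epsilon\le\min\{1,\Delta\}$. NOBA finds an $\epsilon$-stationary point in $\tilde O(N+\theta W\kappa^2P\Delta\epsilon^{-1})$ oracle calls.*

Under Assumption 3.3, this is already at most $\tilde O(N+N^{1/2}\kappa^{7/2}\Delta\epsilon^{-1})$, with no convexity assumption on the individual $G_i$.

### 3.4 INBA: a method with near-optimal rates

**Theorem 2 (Convergence of INBA).** *Let Assumptions 3.1 to 3.3 hold, and let $\sqrt\epsilon\le\min\{1,\Delta\}$. INBA finds an $\epsilon$-stationary point in*
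$$\tilde O\big(N+\Delta\min\{N^{1/2}\kappa^{7/2}\epsilon^{-1},\;N^{3/4}\kappa^{11/4}\epsilon^{-7/8}\}\big)$$
*oracle calls.*

A possibly randomized algorithm is *zero-respecting* [19] if its queries $(z,x)$ and $(v,0)$, and its output $(0,\hat x)$, vanish on every coordinate of $\mathbb R^{p+d}$ on which all vectors returned so far vanish. The indices $i,j$ may be chosen adaptively. NOBA and INBA are zero-respecting, and so are SABA, SRBA and SPABA when started at the origin.

**Theorem 3 (Lower bound).** *There are universal constants $c_1,C_1>0$ with the following property. Let $1\le m\le n$, $\kappa\ge12$, $\Delta\ge1$ and $\epsilon\le\kappa^{-C_1}N^{-3/2}$. For every zero-respecting algorithm that makes at most*
$$c_1\Delta\min\{N^{1/2}\kappa^{7/2}\epsilon^{-1},\;N^{3/4}\kappa^{11/4}\epsilon^{-7/8}\}$$
*calls, there is a problem satisfying Assumptions 3.1 to 3.3 on which its output is not $\epsilon$-stationary.*

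The first term is the smaller one when $\epsilon\ge\kappa^6N^{-2}$. For large $N$, both regimes therefore occur in the range of Theorem 3.

## 4 Conclusion

Under the higher-order regularity assumed for SABA, we have lowered the sample complexity of bilevel empirical risk minimization and matched it with a lower bound in $N$, $\kappa$, $\Delta$ and $\epsilon$ jointly. The lower bound concerns zero-respecting algorithms, high dimension, $m\le n$ and small $\epsilon$. Its samples are smooth in mean square, and their individual smoothness constants can grow with $n$. It remains open whether the rate is optimal for arbitrary randomized algorithms or for uniformly smooth samples. We have not evaluated the methods numerically.

## References

[1] M. Dagréou, P. Ablin, S. Vaiter, T. Moreau. A framework for bilevel optimization that enables stochastic and global variance reduction algorithms. NeurIPS, 2022.

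[2] M. Dagréou, T. Moreau, S. Vaiter, P. Ablin. A lower bound and a near-optimal algorithm for bilevel empirical risk minimization. AISTATS, 2024.

[3] T. Chu, D. Xu, W. Yao, J. Zhang. SPABA: A single-loop and probabilistic stochastic bilevel algorithm achieving optimal sample complexity. ICML, 2024.

[4] J. Ying, G. Wu, Y. Liao. Surrogate tracking for single-loop Hessian-free bilevel optimization: Sharp $\kappa^4$ scaling and tight step sizes. arXiv:2612.27908.

[5] Q. Zhou, S. Niu. Accelerating finite-sum bilevel optimization with fully first-order oracles. arXiv:2610.24538.

[6] H. Yang, L. Luo, C. J. Li, M. I. Jordan. Accelerating inexact hypergradient descent for bilevel optimization. Preprint, 2023.

[7] L. Chen, K. Ji, J. Zhang. On the condition number dependency in bilevel optimization. arXiv:2511.22331, version of August 2026.

[8] H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, Z. Lin. Closing the accuracy gap in stochastic first-order bilevel optimization. arXiv:2610.03633.

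[9] Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944.

[10] Q. Zhou. Near-optimal complexity of finding approximate local minima of nonconvex finite sums. arXiv:2611.05807.

[11] N. Agarwal, Z. Allen-Zhu, B. Bullins, E. Hazan, T. Ma. Finding approximate local minima faster than gradient descent. STOC, 2017.

[12] L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. ICML, 2017.

[13] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[14] Z. Allen-Zhu. Katyusha X: Practical momentum method for stochastic sum-of-nonconvex optimization. ICML, 2018.

[15] H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. NeurIPS, 2015.

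[16] H. Li, Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. arXiv:2201.11411.

[17] N. Marumo, A. Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. arXiv:2212.06410.

[18] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. ICML, 2017.

[19] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.

[20] D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. arXiv:2606.05438.

[21] G. Glaeser. Racine carrée d'une fonction différentiable. Annales de l'Institut Fourier, 1963.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

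## A Comparison between methods for finite-sum bilevel optimization

The table gives the number of calls needed for $\mathbb E\|\nabla h\|^2\le\epsilon$. Logarithms, $\Delta$ and an additive $N$ are omitted.

| Method | Uses Assumption 3.3 | Complexity |
|---|---|---|
| SABA [1] | yes | $N^{2/3}\,\mathrm{poly}(\kappa)\,\epsilon^{-1}$ |
| SPABA [3], as analysed in [4] | no | $N^{1/2}\kappa^4\epsilon^{-1}$ |
| SICBO [5] (each $G_i$ strongly convex) | no | $N^{1/2}\kappa^{7/2}\epsilon^{-1}$ |
| Full batch [7] | no | $N\kappa^{7/2}\epsilon^{-1}$ |
| Accelerated full batch [6, 7] | yes | $N\kappa^{13/4}\epsilon^{-7/8}$ |
| **NOBA, and lower bound** | no | $\min\{N^{1/2}\kappa^4,N^{3/4}\kappa^{7/2}\}\epsilon^{-1}$ |
| **INBA, and lower bound** | yes | $\min\{N^{1/2}\kappa^{7/2}\epsilon^{-1},N^{3/4}\kappa^{11/4}\epsilon^{-7/8}\}$ |

## B Proofs

By Jensen's inequality, Assumption 3.2 makes $\nabla F$, $\nabla G$ and $\nabla\nabla_1G$ 1-Lipschitz. In particular $\kappa\ge1$. Taking difference quotients also gives $\frac1n\sum_i\|\nabla\nabla_1G_i(u)v\|^2\le\|v\|^2$.

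### B.1 Proof of Lemma 3.4

**Part 1.** For unit vectors $b$ and $\xi$, let $\varphi(t)=\langle b,H(u+t\xi)b\rangle\ge1/\kappa$. This function is 1-Lipschitz, so $\log\varphi$ is $\kappa$-Lipschitz.

Under Assumption 3.3, $\varphi'$ is also 1-Lipschitz. Then
$$0\le\varphi(t-\varphi'(t))\le\varphi(t)-\varphi'(t)^2/2,$$
which is Glaeser's inequality [21]. Hence $|\varphi'|\le\sqrt{2\varphi}\le\sqrt{2\kappa}\,\varphi$. In both cases $\log\varphi$ is $2P$-Lipschitz.

**Part 2.** By part 1 and $\|H^{-1}\|\le\kappa$, the map $H^{-1}$ is $2\kappa P$-Lipschitz. Since $\mathrm dz^*=-H^{-1}\nabla^2_{12}G$, the map $z^*$ is $\kappa$-Lipschitz and $u^*$ is $2\kappa$-Lipschitz. Both $v^*$ and $\mathrm dz^*$ therefore have norm at most $\kappa$ and Lipschitz constant at most $(2\kappa P+\kappa)2\kappa\le6\kappa^2P$. By (2), $\nabla h$ has Lipschitz constant at most $(1+\kappa)2\kappa+6\kappa^2P\le10\kappa^2P$.

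**Part 3.** Identify $\mathbb R^p$ with $\mathbb R^p\times\{0\}$. Fix a unit vector $a$, and put $U=\mathrm du^*(x)a$ and $\mathcal T=\nabla^3G(u^*(x))$. Differentiating $\nabla_1G(u^*(x))=0$ twice gives
$$\nabla^2h(x)[a,a]=\nabla^2F(u^*(x))[U,U]+\mathcal T[v^*,U,U].\tag{6}$$

The form $\mathcal T$ is bounded by 1 on unit vectors when one of them lies in $\mathbb R^p$. For $\|b\|,\|b'\|\le1$ we also have
$$|\mathcal T[\xi,H^{-1}b,H^{-1}b']|=|\langle b,\mathrm d(H^{-1})[\xi]\,b'\rangle|\le2\kappa^{3/2}\|\xi\|.$$
Both $v^*$ and the $z$-part of $U$ are of the form $H^{-1}b$ with $\|b\|\le1$. Thus, for $\xi\in\mathbb R^p$,
$$|\mathcal T[\xi,U,U]|\le5\kappa^{3/2}\|\xi\|,\qquad|\mathcal T[v^*,U,\xi]|\le3\kappa^{3/2}\|\xi\|.$$

Now compare (6) at $x$ and $x'$. The variations of $U$ and $v^*$ lie in $\mathbb R^p$. Up to a remainder of order $\|x-x'\|^2$, the difference is obtained by varying one factor at a time. The contributions, divided by $\|x-x'\|$, are at most:

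- $8\kappa^3$ from $\nabla^2F$, and $24\kappa^{7/2}$ from $U$ in the first term;
- $8\kappa^4$ from $\mathcal T$, $30\kappa^4$ from $v^*$, and $36\kappa^4$ from $U$ in the second term.

Their sum is at most $106\kappa^4$. Subdividing the segment $[x,x']$ removes the remainder. ∎

### B.2 Proof of Lemma 3.5

**The estimator.** We use Bernstein's inequality in Hilbert space [22, Theorem 3.4]. Suppose that a martingale starts at 0, has increments of norm at most $a$, and has conditional variances summing to at most $V$. Then its norm ever exceeds $\sigma$ with probability at most $2\exp(-\sigma^2/(2V+2a\sigma/3))$.

Let $Q=\lceil\sqrt N\rceil$ and let $S$ be the batch size. Assume that each difference $D^{ij}(y^{t+1})-D^{ij}(y^t)$ satisfies
$$\text{root mean square over }(i,j)\le3\sigma,\qquad\text{maximum over }(i,j)\le3\sqrt N\sigma.\tag{7}$$
Between two exact computations, the error of (4) is a martingale with $a=6\sqrt N\sigma/S$ and $V=9Q\sigma^2/S$. It exceeds $\sigma$ with probability at most $2e^{-S/(22Q)}$.

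Below, (7) holds as long as all earlier estimates were accurate, and the number of steps is then polynomially bounded. We stop the martingales at the first failure and take a union bound. A batch size $S=\tilde O(\sqrt N)$ makes all estimates accurate with probability at least $1-\nu$. We work on this event.

**Accuracy.** Since $\delta\le\kappa$, we have $\kappa\rho\le\rho'=\delta/(120\kappa)\le1/120$. Suppose that (5) holds, and write $H=H(u)$. Then $\|z-z^*(x)\|\le4\kappa\rho$ and $\|Hv\|\le1+8\rho'\le2$. Hence $\|v\|\le2\kappa$ and $\|H^{1/2}v\|\le2\sqrt\kappa$.

Take any $u'$ with $\|u'-u\|\le10\kappa\rho$, and write $H'=H(u')$. Lemma 3.4 gives
$$\|H^{-1/2}(H'-H)H^{-1/2}\|\le e^{20\rho'}-1\le30\rho',\qquad\|H'^{-1/2}H^{1/2}\|\le1.3.$$
Since $H'v+\nabla_1F(u')=D_v+(H'-H)v+\nabla_1F(u')-\nabla_1F(u)$, we obtain
$$\|H'^{-1/2}(H'v+\nabla_1F(u'))\|\le(4+78+10)\sqrt\kappa\,\rho'\le100\sqrt\kappa\,\rho'.\tag{8}$$
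The choice $u'=u^*(x)$ gives $\|v-v^*(x)\|\le100\kappa\rho'$. If $\hat D_x$ has error at most $\rho'$, it follows that
$$\|\hat D_x-\nabla h(x)\|\le\rho'+\|v-v^*(x)\|+(1+\kappa)\|z-z^*(x)\|\le109\kappa\rho'\le\delta.$$

**Cost of a move when $\kappa\le\sqrt N$.** Each elementary step either changes $u$ by at most $\rho$ while $\|v\|\le2\kappa$, or changes $v$ by $\rho'$. So (7) holds with $\sigma=\rho$ for $D_z$, and with $\sigma=\rho'$ for $D_v$ and $D_x$.

After $x$ changes, $\|D_z\|\le5\rho$, so the inner optimality gap is at most $13\kappa\rho^2$. By Proposition 2.1, the first run of Descend takes at most $13\kappa$ steps and restores $\|D_z\|\le4\rho$. The new pair $u'$ satisfies
$$\|u'-u\|\le4\kappa\rho+\kappa\rho+4\kappa\rho+\rho\le10\kappa\rho.$$
By (8), the quadratic in $v$ has gap at most $5000\kappa\rho'^2$. The second run thus takes at most $5000\kappa$ steps and restores (5). The move costs $\tilde O(\sqrt N\kappa)=\tilde O(\theta W)$.

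**Cost of a jump.** Starting from 0, we minimize $G(\cdot,x)$, compute $\nabla_1F$ exactly, and minimize the quadratic in $v$. Each objective $f$ is a $\kappa^{-1}$-strongly convex mean of $n$ functions whose gradients are 1-Lipschitz in mean square. Its initial gradient is polynomially bounded. The cost $\tilde O(W)$ for such a problem is the rate of Katyusha X [14]. We derive it here in the form we need.

Let $\lambda'=N^{-1/2}$. For any center $y$, the function $f+\frac{\lambda'}2\|\cdot-y\|^2$ is 2-smooth and $\lambda'$-strongly convex. From a point where its gradient has norm at most $8\sigma$, Descend with tolerance $\sigma$ and estimator (4) halves this bound in at most $64\sqrt N$ steps. A proximal subproblem is therefore solved to any inverse polynomial accuracy in $\tilde O(N)$ calls.

We apply Catalyst [15, Theorem 3.1]. Let $q=1/(1+\lambda'\kappa)$, and let $\Delta_f$ bound the initial gap. If the $k$-th proximal subproblem is solved to gap $\frac29\Delta_f(1-\sqrt q/2)^k$, then the $k$-th iterate has gap at most $\frac{32}q\Delta_f(1-\sqrt q/2)^{k+1}$. The centers extrapolate two consecutive iterates with a coefficient in $[0,1]$, so they stay in a ball of polynomial radius. Thus $\tilde O(q^{-1/2})$ subproblems give (5), at total cost $\tilde O(Nq^{-1/2})=\tilde O(W)$.

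When $\kappa>\sqrt N$ we have $\theta=1$, so this also bounds the cost of a move. ∎

### B.3 Proof of Lemma 3.6

The parameters satisfy
$$\lambda r=K\tau/2,\qquad MK^3r\le\lambda/400.\tag{9}$$
Each $\Phi_k$ is $L$-smooth. Put $g_k=\nabla h(x_k)$. Step 1 gives $\|g_0\|\le\lambda r$. Whenever step 2(a) is completed, Proposition 2.1 gives
$$g_{k+1}=\lambda(d_k-d_{k+1})+\zeta_{k+1},\qquad\|\zeta_{k+1}\|\le\frac\tau{100}=\frac{\lambda r}{50K},\tag{10}$$
$$h(x_{k+1})+\tfrac\lambda2\|d_{k+1}-d_k\|^2\le h(x_k)+\tfrac\lambda2\|d_k\|^2.\tag{11}$$
Iteration $k$ is reached only if $\|d_0\|,\dots,\|d_k\|\le r$. In that case $\|g_k\|\le3\lambda r$ and $\|\nabla\Phi_k(x_k)\|\le4\lambda r$.

**Energy.** For $k\ge1$, let $\mathcal L_k=h(x_k)+\frac\lambda4(\|d_k\|^2+\|d_{k-1}\|^2)$. By (11), $\mathcal L_1\le h(x_0)$. For $k\ge1$, the trapezoid rule and (10) give
$$\begin{aligned}h(x_{k+1})-h(x_k)&\le\tfrac12\langle g_k+g_{k+1},d_{k+1}\rangle+\tfrac M{12}\|d_{k+1}\|^3\\&\le\tfrac\lambda2\langle d_{k-1}-d_{k+1},d_{k+1}\rangle+\tfrac{\lambda r}{50K}\|d_{k+1}\|+\tfrac M{12}\|d_{k+1}\|^3.\end{aligned}$$
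The first term in the last line is at most $\frac\lambda4(\|d_{k-1}\|^2-\|d_{k+1}\|^2)$. If $\|d_{k+1}\|\le3r$, then (9) yields $\mathcal L_{k+1}\le\mathcal L_k+\lambda r^2/(8K)$. So, as long as all displacements are at most $3r$,
$$h(x_k)+\tfrac\lambda4\|d_k\|^2\le h(x_0)+\lambda r^2/8.\tag{12}$$

**Exit through (c).** If $r<\|d_{k+1}\|\le3r$, the claim is (12) at index $k+1$. If $\|d_{k+1}\|>3r$, then (11) gives $h(x_{k+1})\le h(x_k)-\frac32\lambda r^2$, and we use (12) at index $k$.

**Exit through (b).** Suppose that the interrupted run has tolerance $\delta$ and goes from $y$ to $y'$. Then
$$\|\nabla\Phi_k(y)\|\le8\delta,\qquad\Phi_k(y')\le\Phi_k(y)-65\delta^2/\lambda.$$
If $\nabla^2\Phi_k[e,e]\ge\lambda/2$ held on $[y,y']$, the decrease would be at most $\max_t(8\delta t-\lambda t^2/4)=64\delta^2/\lambda$. Hence $\nabla^2h[e,e]<-\lambda/2$ at some point of $[y,y']$.

A run with tolerance $\delta$ travels at most $66\delta/\lambda$, and the tolerances sum to at most $\lambda r$. That point is therefore within $66r$ of $x_k$. By (9), on the segment $[x_k,x_k+32re]$ we have $\nabla^2h[e,e]\le-\lambda/2+98Mr\le-\lambda/4$. Thus
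$$h(x_k+32re)\le h(x_k)+96\lambda r^2-128\lambda r^2,$$
and (12) gives the claim.

**Completed loop.** Summing (10) gives $\|\frac1K\sum_{k=1}^Kg_k\|\le\tau/2+\tau/100$. All the $x_k$ lie within $Kr$ of $\bar x$. In the Taylor expansions of the $g_k$ around $\bar x$, the linear terms sum to zero, so
$$\Big\|\nabla h(\bar x)-\frac1K\sum_{k=1}^Kg_k\Big\|\le\frac M2K^2r^2\le\frac\tau{1600}.$$
Hence $\|\nabla h(\bar x)\|\le\tau$. ∎

### B.4 Proofs of Theorems 1 and 2

Suppose first that all estimates are accurate.

**NOBA.** By Proposition 2.1, NOBA makes one jump and at most $16L\Delta/\epsilon$ moves, and ends with $\|\nabla h\|\le\tau$. Since $W\le N+\theta W$, Lemma 3.5 gives the cost stated in Theorem 1.

**INBA.** Let $K_*=(\theta^2\kappa/\tau)^{1/4}$, so that $K=\lfloor0.15^{1/4}K_*\rfloor$. Suppose that $K\ge1$. All tolerances are at most $K\tau\le\kappa$, so Lemma 3.5 applies.

We have $\lambda r^2=K^2\tau^2/(4\lambda)\le\tau\le\Delta$. By Lemma 3.6 there are at most $9\Delta/(\lambda r^2)$ epochs, and the last one returns a point with $\|\nabla h\|\le\tau$.

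Over all epochs, step 1 makes at most $16L\Delta/(\lambda r)^2$ moves, which cost $\tilde O(W\Delta/(\lambda r^2))$. The rest of an epoch consists of $\tilde O(K)$ jumps and $\tilde O(K/\theta)$ moves, which cost $\tilde O(KW)$. The total is $\tilde O(W\lambda\Delta/(K\epsilon))$.

If $K=0$, then $K_*\le2$ and the bound for NOBA applies. In both cases the cost is
$$\tilde O\Big(N+\frac{\theta W\kappa^{5/2}\Delta}{\epsilon\max\{1,K_*\}}\Big).$$
By (3),
$$\frac{\theta W\kappa^{5/2}}{\epsilon\max\{1,K_*\}}=\min\Big\{\frac{N^{1/2}\kappa^{7/2}}\epsilon,\ \frac{N^{3/4}\kappa^3}\epsilon,\ \frac{N^{3/4}\kappa^{11/4}}{\epsilon^{7/8}}\Big\}.\tag{13}$$
The middle term is at least the last one, so it can be dropped.

**From probability to expectation.** On accurate runs, the number of operations and $\|x\|$ have explicit polynomial bounds, and the number of calls is bounded as above. We abort and return 0 if any of these bounds is exceeded. Then $\|\nabla h(\hat x)\|\le\sqrt{2L\Delta}+L\|\hat x\|$ is polynomially bounded on every run. An inverse polynomial $\nu$ gives $\mathbb E\|\nabla h(\hat x)\|^2\le2\epsilon$, and it remains to replace $\epsilon$ by $\epsilon/2$. ∎

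### B.5 Proof of Theorem 3

We treat both values of $P$: the case $P=\sqrt\kappa$ proves Theorem 3, and the case $P=\kappa$ is used in Appendix C. Symbols defined in this subsection, including $K$ and $r$, are local to it.

We build a hard single-level function that is a sum of pieces at different length scales. We then realize it approximately as a value function, and spread the inner function over the samples.

#### B.5.1 Paths

Let $\mathsf L$ be the Laplacian of a path with $3k$ vertices. Let $\alpha$ and $\beta$ be the normalized indicators of its first $k$ and last $k$ vertices. If $t\ge27k^2$, the matrix $A=I+t\mathsf L$ satisfies
$$\langle\alpha,A^{-1}\alpha\rangle,\ \langle\alpha,A^{-1}\beta\rangle,\ \langle\beta,A^{-1}\beta\rangle\in[\tfrac14,\tfrac12].\tag{14}$$
Indeed, the constant eigenvector contributes $1/3$ to each product. The other eigenvalues of $\mathsf L$ are at least $4\sin^2(\pi/(6k))\ge4/(9k^2)$, so together they contribute at most $1/13$ in absolute value.

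#### B.5.2 A hard function on a binary tree

Fix smooth, nonnegative, nondecreasing functions $\Psi,\Xi,\Upsilon$ on $\mathbb R$, with compactly supported derivatives, such that:

- $\Psi=0$ on $(-\infty,1]$ and $\Psi=1$ on $[2,\infty)$;
- $\Xi'\ge12$ on $[-7,7]$;
- $\Upsilon'(0)=0$, and $\Upsilon'(t)\ge12$ for $1\le|t|\le2$.

Fix an integer $K\ge1$, and take $A,\alpha,\beta$ as above with $k=K$ and $t=27K^2$. A *leaf* carries a variable $\xi\in\mathbb R^{3K}$. For $e\in\mathbb R$, set
$$\psi_0(\xi,e)=-\Xi(\langle\alpha,\xi\rangle)-\Psi(\langle\beta,\xi\rangle)\,\Xi(e),\qquad q_0(\xi)=\tfrac12\langle\xi,A\xi\rangle.$$
Let $S_k=(3/2)^k$, $E_0=2\sup\Xi$ and $E_k=2E_{k-1}+2S_k\sup\Upsilon$, so that $E_k=\Theta(2^k)$.

A tree of height $k\ge1$ carries $X=(X',w,X'')$. Here $w\in\mathbb R$ is the variable of its root, and $X',X''$ are the variables of two trees of height $k-1$. Set
$$\begin{aligned}\psi_k(X,e)&=(1-\Psi(w/S_k))\,\psi_{k-1}(X',w)+\Psi(w/S_k)\,\psi_{k-1}(X'',e)+\omega_k(w,e),\\\omega_k(w,e)&=-E_{k-1}\Psi(w/S_k)-S_k\Upsilon(w/S_k)-S_k\Upsilon(e/S_k),\\q_k(X)&=q_{k-1}(X')+w^2/(2S_k)+q_{k-1}(X'').\end{aligned}$$
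By induction, $-E_k\le\psi_k\le0$ and $\partial_e\psi_k\le0$.

**Lemma B.1.** *Suppose that $\|\nabla_X(\psi_k+q_k)(X,e)\|\le1$. If $k\ge1$, then $w>2S_k$. If $|e|\le2S_k$, then $\partial_e\psi_k(X,e)\le-12$.*

*Proof.* For $k=0$, write $a=\langle\alpha,\xi\rangle$ and $b=\langle\beta,\xi\rangle$. The gradient is $A\xi-t_1\alpha-t_2\beta$, with $t_1=\Xi'(a)\ge0$ and $t_2\ge0$. By (14) and $\|A^{-1}\|\le1$,
$$b\ge\frac{t_1+t_2}4-1,\qquad-1\le a\le\frac{t_1+t_2}2+1.$$
If $b<2$, then $t_1+t_2<12$ and $|a|\le7$. This forces $t_1\ge12$, a contradiction. So $b\ge2$, and $\partial_e\psi_0=-\Xi'(e)\le-12$ for $|e|\le2$.

For $k\ge1$, put $t=w/S_k$. The derivative of $\psi_k+q_k$ in $w$ is
$$(1-\Psi(t))\,\partial_e\psi_{k-1}(X',w)+\frac{\Psi'(t)}{S_k}\big[\psi_{k-1}(X'',e)-E_{k-1}-\psi_{k-1}(X',w)\big]-\Upsilon'(t)+t.$$
The first three terms are nonpositive. We show that the sum is below $-1$ whenever $t\le2$.

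- If $t<-1$, this is immediate.
- If $|t|\le1$, then $\Psi(t)=0$ and $|w|\le2S_{k-1}$. The induction hypothesis for $X'$ makes the first term at most $-12$.
- If $1\le t\le2$, the third term is at most $-12$.

Hence $t>2$ and $\Psi(t)=1$. If $|e|\le S_k$, the induction hypothesis for $X''$ gives the second claim. If $S_k\le|e|\le2S_k$, the term $-\Upsilon'(e/S_k)$ gives it. ∎

Consider a tree of height $J$ with $e=0$, and unroll the recursion. Each vertex contributes its own term, $\omega_k$ or $\psi_0$, multiplied by one factor $\Psi$ or $1-\Psi$ for each ancestor. Let $\psi^{[k]}\le0$ be the total contribution of the vertices of height $k$, with $\psi^{[k]}=0$ for $k>J$. Thus $\psi_J(\cdot,0)=\sum_k\psi^{[k]}$. The coordinates of $X$ are ordered from left to right, as they are written.

**Lemma B.2.** *For $0\le j\le4$, we have $\|\nabla^j\psi^{[k]}\|\le C2^kS_k^{-j}$. Moreover, let $\iota$ be a coordinate in the middle third of a leaf. If $X$ vanishes after $\iota$, then so does $\nabla\psi^{[k]}(X)$.*

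*Proof.* Consider the height-$k$ part of $\psi_i$, as a function of $(X,e)$. Let $B_i$ be the maximum over $j\le4$ of $S_k^j$ times the supremum norm of its $j$-th derivative. Clearly $B_k\le C2^k$.

For $i>k$, this function is a convex combination of two such functions of height $i-1$, with weight $\Psi(w/S_i)$. Leibniz's rule gives $B_i\le(1+CS_k/S_i)B_{i-1}$. The product of these factors is bounded, because $\sum_{i>k}S_k/S_i\le2$.

For the second claim, we examine the coordinates after $\iota$.

- The middle third of the current leaf does not appear in $\psi^{[k]}$. Its last third appears only through $\Psi(\langle\beta,\xi\rangle)$, and $\Psi'(0)=0$.
- A later scalar variable $w$ appears through $\Psi$ and $\Upsilon$, whose derivatives vanish at 0. It also appears through $\Xi(w)$ in the leaf just before it, where it is multiplied by $\Psi(0)=0$.
- The term of a later leaf is multiplied by $\Psi(w/S_i)$, where $w$ is the scalar variable just before that leaf. This factor is 0. ∎

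#### B.5.3 The bilevel problem

**Parameters.** Let $\eta>0$ be a small universal constant. Until the final count, the constants in $C$ and $O(\cdot)$ do not depend on $\eta$. Set
$$\gamma=\frac{128\tau}\kappa,\qquad\ell=\frac{\gamma K^2}{\eta^3\theta},\qquad k_0=\lceil34\ln\kappa\rceil,\qquad\Pi=\frac{2^{k_0}}\eta.$$
Here $K=\lceil(\theta^2/\gamma)^{1/4}\rceil$ if $P=\sqrt\kappa$, and $K=1$ if $P=\kappa$. Then $(8/9)^{k_0}\le\kappa^{-4}$ and $\gamma/\ell\le\eta^3$. If $P=\sqrt\kappa$, we also have $\gamma/\ell^2\le\eta^6$.

Since $\ell\le2\eta^{-3}(\gamma/\theta+\sqrt\gamma)$, we have $\ell^3/\gamma\le C\eta^{-9}(\epsilon N^{3/2}+\epsilon^{1/4})$. Also $\Pi\le2\kappa^{24}/\eta$. For $C_1$ large enough, the hypothesis on $\epsilon$ gives the first inequality below, and the others follow from $\gamma\le\ell$:
$$\Pi^{12}\ell^3\le\gamma,\qquad\Pi^6\ell\le1,\qquad\Pi^2\gamma\le\eta^4\kappa^{-4}.\tag{15}$$
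Let $J$ be the largest integer with $\gamma\ell E_J\le P\Delta/2$. Then $J\ge1$ and $2^J\ge cP\Delta/(\gamma\ell)$.

**Variables.** The outer variable $x$ has the coordinates of the tree of height $J$. A coordinate is *fine* if its vertex has height at most $k_0$. Let $x_f$ be the projection of $x$ on the fine coordinates, and let $q_f(x)=q_J(x_f)$. Then $q_f(x)\ge\|x_f\|^2/(2\Pi)$. For $k>k_0$, the function $\psi^{[k]}$ does not depend on $x_f$.

The inner variable is $(s,y)$, where $s\in\mathbb R$ and $y$ has one block $y_\iota$ for each coordinate $\iota$ of $x$. We write $y_f$ for the projection on the fine blocks. Each block is a path with matrix $A'=I+t\mathsf L$, where $t=\kappa/(16\sqrt n)$.

- If $t\ge27$, the path has $3\lfloor\sqrt{t/27}\rfloor$ vertices, and $\alpha',\beta'$ are as in B.5.1.
- Otherwise it has two vertices, and $\alpha',\beta'$ are the two basis vectors. Then $\langle\beta',A'^{-1}\alpha'\rangle=t/(1+2t)$.

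In both cases $\langle\alpha',A'^{-1}\alpha'\rangle\ge1/4$ and $\langle\beta',A'^{-1}\alpha'\rangle\ge c\theta$. At least $cW/n$ edges lie between the supports of $\alpha'$ and $\beta'$. Here we used $n\le N\le2n$.

Let $\mathcal A$ be block diagonal with blocks $A'$, and let $(\mathcal Bx)_\iota=x_\iota\alpha'/\|A'^{-1}\alpha'\|$. Then $\|\mathcal B\|\le4$, and $Z=\mathcal A^{-1}\mathcal B$ is an isometry. Let $a_\iota(y)$ and $b_\iota(y)$ be the multiples of $\langle\alpha',y_\iota\rangle$ and $\langle\beta',y_\iota\rangle$ for which $a(Zx)=b(Zx)=x$. These linear maps satisfy $\|a\|\le4$ and $\|b\|\le C/\theta$.

Define $\tilde q(y)$ from $q_f$ by replacing each monomial $x_\iota^2$ with $a_\iota(y)^2$, and each monomial $x_\iota x_{\iota+1}$ with $b_\iota(y)a_{\iota+1}(y)$. Then $\tilde q(Zx)=q_f(x)$ and $\frac\gamma\ell\|\nabla^2\tilde q\|\le C\frac{\gamma K^2}{\ell\theta}=C\eta^3$.

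**Functions.** Fix three smooth functions:

- $\sigma$ has compact support, and $\sigma(s)=s$ on $[-1,1]$;
- $\chi$ is nondecreasing on $[0,\infty)$, equals $r^4$ on $[0,3]$, and is constant on $[4,\infty)$;
- $\varrho(r)=\int_0^r\Psi$.

Set
$$\begin{aligned}\Theta(y)&=\tfrac\gamma\ell\big(1-\Psi(\|y_f\|)\big)\tilde q(y)+\eta\,\chi(\|y_f\|),\\\Gamma_1(s,y)&=\gamma\ell\sum_{k\le k_0}\ell S_k\,\sigma\Big(\frac s{\ell S_k}\Big)\,\psi^{[k]}\Big(\frac{a(y)}\ell\Big),\\\Gamma(s,y)&=\sigma(s)\Theta(y)+\Gamma_1(s,y),\\\hat G(s,y,x)&=\tfrac12s^2+\tfrac12\langle y,\mathcal Ay\rangle-\langle y,\mathcal Bx\rangle-\Gamma(s,y),\\\hat F(s,y,x)&=s+\gamma\ell\sum_{k>k_0}\psi^{[k]}(x/\ell)+\tfrac\gamma\ell(q_J-q_f)(x)+\eta\kappa^{-4}\varrho(\|x_f\|).\end{aligned}$$

Each piece $\psi^{[k]}$ is cut off in $s$ at its own scale. Lemma B.2 therefore gives $\|\nabla^j\Gamma_1\|\le C\gamma\ell^{2-j}\sum_{k\le k_0}2^kS_k^{1-j}$. Since $2^kS_k^{-2}=(8/9)^k$, we get
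$$\|\nabla\Gamma_1\|\le\Pi\gamma\ell,\quad\|\nabla^2\Gamma_1\|\le\Pi\gamma,\quad\|\nabla^3\Gamma_1\|\le C\gamma/\ell,\quad\|\nabla^4\Gamma_1\|\le C\gamma/\ell^2.\tag{16}$$
The function $\Theta$ and its first four derivatives are $O(\eta)$. So the first three derivatives of $\Gamma$ are $O(\eta)$, and so is the fourth if $P=\sqrt\kappa$. In particular $\hat G$ is $\frac12$-strongly convex in $(s,y)$. Lemma B.2 also gives $\nabla^2\hat F=O(\eta\kappa^{-4})$, and $\nabla^3\hat F=O(\eta\kappa^{-4})$ if $P=\sqrt\kappa$.

Let $\hat h$ be the value function of $(\hat F,\hat G)$.

**Lemma B.3.** *We have $\hat h(0)-\inf\hat h\le P\Delta$. If the root coordinate of $x$ is 0, then $\|\nabla\hat h(x)\|\ge\gamma/2$.*

*Proof.* Let $(s,y)$ be the inner solution at $x$. It satisfies $s=\partial_s\Gamma$ and $y=Zx+\mathcal A^{-1}\nabla_y\Gamma$. Thus $|s|\le C\eta<1$, and $\hat h(0)-\inf\hat h\le C\eta+\gamma\ell E_J\le P\Delta$.

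Since $\sigma$ is the identity near $s$, (16) gives
$$|s|\le|\Theta(y)|+\Pi\gamma\ell,\qquad\|y-Zx\|\le|s|\,\|\nabla\Theta(y)\|+\Pi\gamma\ell.\tag{17}$$
Let $g=\nabla_y\partial_s\Gamma=\nabla\Theta(y)+g_1$, where $\|g_1\|\le\Pi\gamma$. Let $\mathcal R=(\mathcal A-\nabla^2_{yy}\Gamma)^{-1}$. We have $\nabla^2_{yy}\Gamma=O(\eta|s|+\Pi\gamma)$ and $\partial_s^2\Gamma=O(\Pi\gamma)$. Implicit differentiation gives
$$\nabla_xs=\frac{\mathcal B^\top\mathcal Rg}{1-\partial_s^2\Gamma-\langle g,\mathcal Rg\rangle}=Z^\top g+O\big((\eta|s|+\Pi\gamma+\|g\|^2)\|g\|\big).\tag{18}$$

Put $r=\|x_f\|$, $r_1=\Pi^3\ell<1$ and $\bar r=\max\{r,r_1\}$. We have $|\Theta(y)|\le C\eta\|y_f\|^2$, $\|\nabla\Theta(y)\|\le C\eta\|y_f\|$ and $\Pi\gamma\le\eta r_1$. So (17) gives, in turn, $\|y_f\|\le2\bar r$, $|s|\le C\eta\bar r^2$ and $\|g\|\le C\eta\bar r$. With $\mathcal E=\eta^2\bar r^3+\Pi\gamma\bar r$, it follows that
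$$\|y-Zx\|=O(\mathcal E),\qquad\nabla_xs=\nabla(\Theta\circ Z)(x)+Z^\top g_1+O(\mathcal E).\tag{19}$$

*Case $r\le r_1$.* By (15), $|s|\le C\eta\Pi^6\ell^2<\ell$, so all the cutoffs in $\Gamma_1$ are in their linear range. Hence $g_1=\nabla\phi(y)$, where
$$\phi(y)=\gamma\ell\sum_{k\le k_0}\psi^{[k]}(a(y)/\ell),\qquad\|\nabla^2\phi\|\le C\gamma/\ell\le1.$$
Moreover $\Theta(Zx)=\frac\gamma\ell q_f(x)+\eta r^4$, and the term in $\varrho$ vanishes. By (19),
$$\nabla\hat h(x)=\gamma\,\nabla\big(\psi_J(\cdot,0)+q_J\big)(x/\ell)+O(r_1^3+\Pi\gamma r_1).$$
The remainder is $O(\gamma/\Pi^2)$ by (15). When the root coordinate is 0, the main term has norm greater than $\gamma$ by Lemma B.1.

*Case $r_1<r\le3$.* We differentiate along $x_f/r$. If $r\le1$, the derivative of $\Theta\circ Z$ is at least $\gamma r/(\ell\Pi)+4\eta r^3$. If $1\le r\le3$, it is at least $4\eta r^3-C\eta^3$. In both cases it is at least $\Pi^2\gamma+3\eta r^3$.

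The other terms in (19) are $O(\Pi\gamma+\eta^2r^3)$, and $\hat F-s$ is nondecreasing in this direction. So the derivative of $\hat h$ is at least $\gamma$.

*Case $r>3$.* The global bounds on $\Gamma$ and (18) give $\|y-Zx\|\le C\eta$ and $\nabla_xs=Z^\top g+O(\eta\|g\|)$. In particular $\|y_f\|>2$. So $\nabla\Theta(y)$ is a nonnegative multiple of $y_f$, and the cosine between $y_f$ and $Zx_f$ is at least $1/2$. The derivative of $s$ along $x_f/r$ is thus at least
$$(\tfrac12-C\eta)\|\nabla\Theta(y)\|-C\Pi\gamma\ge-C\Pi\gamma.$$
The term in $\varrho$ adds $\eta\kappa^{-4}$. By (15), the sum is at least $\gamma$. ∎

#### B.5.4 Scaling and samples

Define
$$G(z,x)=\frac2{\kappa P^2}\,\hat G\Big(Pz,\frac{\kappa P}{32}x\Big),\qquad F(z,x)=\frac1P\,\hat F\Big(Pz,\frac{\kappa P}{32}x\Big).$$
Then $h(x)=\hat h(\kappa Px/32)/P$. By Lemma B.3, the initial gap is at most $\Delta$, and
$$\|\nabla h(x)\|\ge\kappa\gamma/64=2\tau\quad\text{whenever the root coordinate of }x\text{ is }0.\tag{20}$$
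The function $G$ is $\kappa^{-1}$-strongly convex in $z$, and $\|\nabla_1F\|=1$. So Assumption 3.1 holds.

Each edge $\mathsf e$ of an inner path contributes the term $G^{\mathsf e}=\frac1{16\sqrt n}(z_{\mathsf e^-}-z_{\mathsf e^+})^2$ to $G$, where $\mathsf e^-$ and $\mathsf e^+$ are its left and right ends. Let $G^0=G-\sum_{\mathsf e}G^{\mathsf e}$. Give each edge an *owner* $i_{\mathsf e}\in\{1,\dots,n\}$, and set
$$G_i=G^0+n\sum_{\mathsf e:\,i_{\mathsf e}=i}G^{\mathsf e},\qquad F_j=F.$$

We check the remaining assumptions for every choice of owners. First, $\|\nabla^2G^0\|\le3/\kappa+1/4\le1/2$. Next, $\nabla^2(G_i-G^0)=\frac{\sqrt n}8\mathsf L_i$, where $\mathsf L_i$ is the Laplacian of the edges owned by $i$. Since $\mathsf L_i^2\preceq4\mathsf L_i$ and $\sum_i\mathsf L_i\preceq4I$, we get $\frac1n\sum_i\frac n{64}\mathsf L_i^2\preceq\frac14I$. So $(\nabla G_i)$ is 1-Lipschitz in mean square.

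We also have $\|\nabla^3G_i\|\le C\eta P/\kappa$ and $\|\nabla^2F\|\le C\eta P/\kappa^2$. If $P=\sqrt\kappa$, then $\|\nabla^4G\|$ and $\|\nabla^3F\|$ are at most $C\eta P^2/\kappa=C\eta$. For small $\eta$, Assumption 3.2 holds, and so does Assumption 3.3 when $P=\sqrt\kappa$.

#### B.5.5 Putting it all together

Order the coordinates of $(z,x)$ as follows. First comes $s$. Then, for each $\iota$ in turn, comes $x_\iota$ followed by the vertices of $y_\iota$.

Call an edge of $y_\iota$ a *barrier* if it lies between the supports of $\alpha'$ and $\beta'$, and $\iota$ is in the middle third of a leaf to the left of the root. The number of barriers is $B\ge c\,2^JKW/n$. For a barrier $\mathsf e$, let $V_{\mathsf e}$ be the span of the coordinates up to $\mathsf e^-$.

*Claim: $\nabla F$ and $\nabla G^0$ map $V_{\mathsf e}$ into itself.* Let $\mathsf e$ lie in block $\iota$. On $V_{\mathsf e}$, both $x$ and $a(y)$ vanish after $\iota$, and $b(y)$ vanishes from $\iota$ onward. The terms in $\psi^{[k]}$ are covered by Lemma B.2. The monomials $b_{\iota'}a_{\iota'+1}$ with $\iota'\ge\iota$, and $a_{\iota'}^2$ with $\iota'>\iota$, have zero gradient. The other monomials of $\tilde q$ involve only coordinates of $V_{\mathsf e}$. The radial factors, the diagonal quadratics and the coupling $\langle y,\mathcal Bx\rangle$ also preserve $V_{\mathsf e}$. This proves the claim.

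A Hessian-vector product with $(v,0)\in V_{\mathsf e}$ is a derivative of the gradient along $V_{\mathsf e}$. So a query in $V_{\mathsf e}$ with $i\ne i_{\mathsf e}$ is answered in $V_{\mathsf e}$. With $i=i_{\mathsf e}$, the answer can reach only one more coordinate, $\mathsf e^+$. In neither case does it depend on the owners of later barriers.

Draw all owners independently and uniformly. Condition on the randomness of the algorithm and on the owners of the edges that are not barriers. Continue the algorithm indefinitely with calls at the origin that cycle through the indices. List the barriers in order as $\mathsf e_1,\dots,\mathsf e_B$. Let $T_0=0$, and let $T_l$ be the first call after $T_{l-1}$ with $i=i_{\mathsf e_l}$.

By induction, all answers before call $T_l$ lie in $V_{\mathsf e_l}$. Given the owners of the earlier barriers, the indices used after $T_{l-1}$ follow a fixed sequence until it hits $i_{\mathsf e_l}$, which is still uniform. So $T_l-T_{l-1}>n/2$ with conditional probability at least $1/2$. The number of such $l$ dominates a binomial variable with parameters $(B,1/2)$. Hence $T_B>nB/4$ with probability at least $1/2$.

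On this event, an algorithm that makes at most $nB/4$ calls outputs a point whose root coordinate is 0. By (20), $\mathbb E\|\nabla h(\hat x)\|^2\ge2\epsilon$ on average over the owners, and so for some fixed choice of them. Finally,
$$\frac{nB}4\ge c\,\frac{WKP\Delta}{\gamma\ell}\ge c'\eta^3\,\frac{\theta W\kappa^2P\Delta}{K\epsilon}.\tag{21}$$
For $P=\sqrt\kappa$ we have $K\le2\max\{1,(\theta^2\kappa/\tau)^{1/4}\}$, and (13) gives Theorem 3. ∎

## C Convergence rates with weaker regularity assumptions

Most papers on bilevel optimization do not make Assumption 3.3. Our arguments also determine the complexity of that larger class.

**Theorem 4.** *Under Assumptions 3.1 and 3.2, with $\sqrt\epsilon\le\min\{1,\Delta\}$, NOBA finds an $\epsilon$-stationary point in*
$$\tilde O\big(N+\Delta\min\{N^{1/2}\kappa^4,\;N^{3/4}\kappa^{7/2}\}\,\epsilon^{-1}\big)$$
*calls. In the parameter range of Theorem 3, every zero-respecting algorithm needs $\Omega(\Delta\min\{N^{1/2}\kappa^4,N^{3/4}\kappa^{7/2}\}\epsilon^{-1})$ calls on this class.*

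*Proof.* Take $P=\kappa$ in Theorem 1 and in (21), where $K=1$, and use (3). ∎

The upper bound $N^{1/2}\kappa^4\epsilon^{-1}$ is due to [4], without logarithms. Theorem 4 shows that it is optimal among zero-respecting methods when $\kappa\le\sqrt N$, and that it is not when $\kappa$ is much larger. For $n=m=1$, the theorem agrees with the exponent $7/2$ of [8].
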